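\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathcal G}
\newcommand{\h}{\widehat}
\newcommand{\br}{\bar r}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large\bf Adaptive Nonparametric Empirical Bayes Estimation Via Positivity of the Prior: the Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior risk of nonparametric empirical Bayes estimators when the marginal density has unknown smoothness $r$ at the point of observation. The adaptive upper bound of Benhaddou and Pensky (2013) exceeds their lower bound by a factor $\log n$. We close this gap for all families of conditional densities on $\RR^d$ which act as invertible smoothing operators of a finite order $\beta$. Adaptation costs nothing if $r<\beta$ and $\beta\ge d/2$. In all other cases it costs exactly a factor $(\log n)^{2r/(2r+d)}$. One explicit estimator attains these rates for all $r>0$. It selects the resolution level from cumulative sums of statistics which measure the prior mass near the observation. The examples include the double-exponential and gamma location families and the uniform scale family.
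\end{abstract}

\section{Introduction}
\label{sec:intro}

Empirical Bayes (EB) methods apply when one decision problem recurs many times with parameters drawn from a common unknown prior. The data reveal the prior only through their marginal density, and many nonparametric EB procedures treat this density as an arbitrary smooth function. It is, however, a mixture with a nonnegative mixing measure. We shall see that this constraint determines how well an EB estimator can adapt to unknown smoothness.

Let $(X_i,\theta_i)$, $i\ge1$, be independent pairs of vectors in $\RR^d$. The unobserved $\theta_i$ has an unknown distribution $G$, and $X_i$ has a known conditional density $q(x|\theta_i)$. Under squared error loss, the Bayes estimator of $\theta_{n+1}$ given $X_{n+1}=y$ is
\begin{equation}\label{bayes}
t_G=y+\frac{N_G}{p_G(y)},\qquad p_G(x)=\int q(x|\theta)\,dG(\theta),\qquad N_G=\int(\theta-y)\,q(y|\theta)\,dG(\theta).
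\end{equation}
The point $y$ is fixed throughout. An EB estimator $\h t$ based on $X_1,\dots,X_n$ is judged by its excess posterior risk
\[
R_n(\h t;G)=\EE_G|\h t-t_G|^2 .
\]

The problem goes back to Robbins (1955). Convergence rates were obtained by Singh (1979) for exponential families, by Nogami (1988) for the uniform distribution, and by Pensky (1997, 2002) for general families and location families. Recent work on the normal and Poisson models concerns the risk averaged over $y$; see Polyanskiy and Wu (2021) and Chen and Wu (2026). At a fixed $y$, Ignatiadis and Wager (2022) construct confidence intervals, and Torres (2026) represents posterior expectations through the marginal density. For a single convex class of priors, minimax risks can be described by moduli of continuity or by convex programs (Donoho and Liu (1991), Juditsky and Nemirovski (2018), Polyanskiy and Wu (2019)).

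The closest earlier work is Benhaddou and Pensky (2013). For $d=1$ and local smoothness $r$, their Theorem 3 gives an adaptive wavelet estimator with
\begin{equation}\label{BP}
R_n=O\left(n^{-\frac{2r}{2r+1+\max(\alpha,0)}}\log n\right),
\end{equation}
and their Theorem 2 states a lower bound of the same form without the logarithm. Here $\alpha$ depends on $q$. It is zero for the double-exponential and uniform families, the two examples of that paper in which the marginal density need not be analytic.

General theory does not tell whether the logarithm is needed. A function of unknown smoothness cannot be estimated at a point without a logarithmic loss (Lepski (1990), Brown and Low (1996)). The loss disappears for monotone functions of smoothness up to one (Low and Kang (2002), Cator (2011)) and for convex functions of smoothness up to two (Cai, Low and Xia (2013), Cai and Low (2015)). In Gaussian white noise, Cai and Low (2005) reduce the question to a between-class modulus, which has to be evaluated separately for each problem.

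This paper has two objectives. The first is to find the exact price of adaptation for families $q$ of a finite order $\beta>0$, in the sense of Assumption A below. Put $\br=\max(r,\beta-d)$. We show that the optimal adaptive rate is
\begin{equation}\label{rate}
\Lambda_n(r)=\begin{cases}
n^{-\frac{2\br}{2\br+d}}, & \text{if } r<\beta \text{ and } \beta\ge d/2,\\[1mm]
(\log n/n)^{\frac{2r}{2r+d}}, & \text{otherwise.}
\end{cases}
\end{equation}
The upper bound holds for all $r>0$, and the lower bound for all $r\ne\beta-d$. Hence, for these families, \eqref{BP} can be improved at every $r$, and in the first case of \eqref{rate} the logarithm can be removed altogether. To our knowledge, the boundary $r=\beta$ was known only in the monotone and convex problems above, which correspond to $d=1$ and $\beta=1,2$, and the boundary $\beta=d/2$ is new.

The second objective is to attain \eqref{rate} by one explicit estimator. From the papers on monotone and convex functions we borrow the idea of estimating a monotone majorant of the bias and comparing it with a constant multiple of its standard error. We obtain such a majorant from the Poisson integral of the prior. The comparisons are pooled across levels by maximizing a cumulative sum, as in change-point estimation (Hinkley (1970)), which lets us include the critical case $\beta=d/2$. Low levels are handled by the method of Lepski (1990).

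Section~\ref{sec:alg} defines the estimator at a given resolution level, and Section~\ref{sec:error} bounds its error. Lower bounds are stated in Section~\ref{sec:lower}, and the adaptive procedure in Section~\ref{sec:adapt}. Examples and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:disc}. The proofs are collected in Section~\ref{sec:proofs}.

\section{EB estimation algorithm}
\label{sec:alg}

Write $f^{\wedge}(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$. A smooth function $b(x,\xi)$ is a \emph{symbol of order $\nu$} if $|\partial_x^j\partial_\xi^l b(x,\xi)|\le C_{jl}(1+|\xi|)^{\nu-|l|}$ for all multi-indices $j,l$. It defines the \emph{operator of order $\nu$}
\begin{equation}\label{pdo}
Bf(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}\,b(x,\xi)f^\wedge(\xi)\,d\xi .
\end{equation}
Such pseudodifferential operators have been used in deconvolution by Schmidt-Hieber, Munk and D\"umbgen (2013). The conditional expectation
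\[
Tf(\theta)=\int f(x)\,q(x|\theta)\,dx
\]
always has the form \eqref{pdo}, with $b$ equal to the characteristic function $a(\theta,\xi)=\EE[e^{i\xi\cdot(X-\theta)}|\theta]$. We impose the following condition throughout.

\medskip\noindent
{\bf Assumption A.} For some $\beta>0$, the operator $T$ is of order $-\beta$ and has a two-sided inverse $T^{-1}$ of order $\beta$ on the Schwartz space.
\medskip

For a location family it suffices that $a(\xi)$ be a symbol of order $-\beta$ with $|a(\xi)|\ge c(1+|\xi|)^{-\beta}$. We use the version of $q$ which is continuous for $x\ne\theta$ (see Lemma~\ref{lem:kernel}). For $x=\theta$ it is defined by continuity if $\beta>d$ and is set to zero otherwise.

Choose a kernel $K$ such that $K^\wedge$ is smooth, even and nonnegative, equals one for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. For $m=0,1,\dots$, let $K_m(x)=2^{md}K(2^m(x-y))$, and let $U_m$ be the $\RR^d$-valued Schwartz function which solves
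\begin{equation}\label{Um}
TU_m(\theta)=(\theta-y)\,TK_m(\theta).
\end{equation}
Equations of this type were introduced by Pensky (1997). We estimate the vector $F=(p_G(y),N_G)$ and the Bayes estimator by
\begin{equation}\label{est}
\h F_m=(\h p_m,\h N_m)=\frac1n\sum_{i=1}^n\big(K_m(X_i),U_m(X_i)\big),\qquad
\h t_m=y+\frac{\h N_m}{\max(\h p_m,1/\log n)} ,
\end{equation}
and write $F_m=(p_m,N_m)=\EE_G\h F_m$.

A second sequence of statistics will be used to select $m$. Let $\phi(x)=c_d(1+|x|^2)^{-(d+1)/2}$ be the Poisson kernel, that is, the probability density with $\phi^\wedge(\xi)=e^{-|\xi|}$. Put $\phi_m(\theta)=2^{md}\phi(2^m(\theta-y))$ and
\[
v_m=2^{-m(\beta+d/2)}\,T^{-1}\phi_m,\qquad \h S_m=\frac1n\sum_{i=1}^n v_m(X_i).
\]
Then
\begin{equation}\label{Sm}
S_m=\EE_G\h S_m=2^{-m(\beta-d/2)}\int\phi\big(2^m(\theta-y)\big)\,dG(\theta).
\end{equation}
Since $G$ is nonnegative and $\phi$ is radially decreasing, \emph{the sequence $S_m$ is nonincreasing whenever $\beta\ge d/2$.}

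\section{Estimation error and convergence rates}
\label{sec:error}

\subsection{The classes of priors}

Fix $\eta>0$ and $0<p_-<p_+$. For $r,L>0$, let $\GG_r(L)$ be the set of priors such that $p_G(y)\ge p_-$ and, for some polynomial $P$ of degree less than $r$,
\begin{equation}\label{class}
p_G(x)\le p_+,\qquad |p_G(x)-P(x)|\le L|x-y|^r\qquad\text{for } |x-y|\le\eta .
\end{equation}
A prior whose marginal density is positive at $y$ and $r$ times continuously differentiable near $y$ belongs to such a class. The prior itself need not have a density. Unless stated otherwise, positive constants $c,C$ may depend on $q$, $K$ and the parameters of the class, but not on $n$, on resolution levels, or on $G\in\GG_r(L)$. The sample size is always taken large enough in terms of the same quantities.

\subsection{The systematic error}

\begin{lemma}\label{lem:sys}
For every prior and every $m\ge1$,
\begin{equation}\label{major}
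|F_m-F_{m-1}|\le C\,2^{md/2}S_m .
\end{equation}
If $G\in\GG_r(L)$, then $|F|\le C$ and, for $m\ge0$,
\begin{equation}\label{bias}
|F_m-F|\le C2^{-m\br},\qquad
S_m\le\begin{cases} C\,2^{-m(\br+d/2)}, & r<\beta,\\ C(m+1)\,2^{-m(\beta+d/2)}, & r\ge\beta.\end{cases}
\end{equation}
\end{lemma}

Inequality \eqref{major} also relies on positivity of the prior. By \eqref{bias}, it bounds the increments of the bias at the correct order $2^{-m\br}$ as long as $r<\beta$.

\subsection{The random error}

Let $m_n$ be the largest integer with $2^{m_nd}\le n/\log^2n$, and denote
\[
\sigma_m=2^{md/2}n^{-1/2},\qquad \zeta_{k,l}=\sqrt n\sum_{i=k+1}^l(\h S_i-S_i).
\]

\begin{lemma}\label{lem:rand}
Suppose that $p_G(x)\le p_+$ for $|x-y|\le\eta$. Then, for $0\le m\le m_n$, $0\le k<l\le m_n$ and $z>0$,
\begin{align}
\PP_G\big(|\h F_m-F_m|\ge z\sigma_m\big)&\le C\exp\{-c\min(z^2,\ z\log n)\},\label{devF}\\
\PP_G\big(|\zeta_{k,l}|\ge z\big)&\le C\exp\{-c\min(z^2/(l-k),\ z\log n)\}.\label{devS}
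\end{align}
In particular, $\EE_G|\h F_m-F_m|^8\le C\sigma_m^8$ and $\EE_G\zeta_{k,l}^4\le C(l-k)^2$. The constants depend only on $q$, $K$, $\eta$ and $p_+$.
\end{lemma}

Thus the errors of the $\h S_i$ add up across levels as if they were independent. The next lemma passes from $F$ to the ratio \eqref{bayes}.

\begin{lemma}\label{lem:ratio}
For $G\in\GG_r(L)$ and all $m$, one has $|\h t_m-t_G|\le C|\h F_m-F|+C\log n\,|\h F_m-F|^2$.
\end{lemma}

Balancing the two errors gives the rate for known $r$.

\begin{theorem}\label{th:known}
If $2^m\asymp n^{1/(2\br+d)}$, then $\displaystyle\sup_{G\in\GG_r(L)}R_n(\h t_m;G)\le Cn^{-\frac{2\br}{2\br+d}}$.
\end{theorem}

\section{Minimax and adaptive lower bounds for the posterior risk}
\label{sec:lower}

We call $G_0$ an \emph{inner prior} of $\GG_r(L)$ if it belongs to the class defined by some constants $L'<L$, $p_-'>p_-$, $p_+'<p_+$, if $dG_0(\theta)\ge c\,\phi(\theta-y)\,d\theta$ for some $c>0$, and if $N_{G_0}\ne0$.

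Such priors are easy to find. By Lemma~\ref{lem:kernel}, a mixture of $\phi(\cdot-y)$ and a smooth compactly supported density has a smooth positive marginal density. Since $q(y|\cdot)$ is continuous and not identically zero away from $y$, the second component can be chosen so that $N_{G_0}\ne0$. This single prior is inner for every $r$, provided that $p_-$ is small and $p_+$ and $L$ are large.

\begin{theorem}\label{th:lower}
Let $G_0$ be an inner prior of $\GG_r(L)$.

{\rm (i)} If $r\ne\beta-d$, then
\[
\inf_{\h t}\sup_{G\in\GG_r(L)}R_n(\h t;G)\ge c\,n^{-\frac{2\br}{2\br+d}} .
\]

{\rm (ii)} Let $r\ge\beta$ or $\beta<d/2$, and let $\epsilon>0$. Every estimator with $R_n(\h t;G_0)\le n^{-\frac{2r}{2r+d}-\epsilon}$ satisfies
\[
\sup_{G\in\GG_r(L)}R_n(\h t;G)\ge c\,(\log n/n)^{\frac{2r}{2r+d}} .
\]
Both statements hold for $n\ge n_0$, where $c$ and $n_0$ may also depend on $G_0$ and $\epsilon$.
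\end{theorem}

Part (ii) applies to any estimator which is optimal, even up to logarithms, on a smoother class containing $G_0$. Its two cases have different causes. If $r\ge\beta$, the least favorable bump in the marginal density comes from a bounded perturbation of the prior density, so positivity is no constraint. If $\beta<d/2$, a positive spike in the prior is already as hard to detect as an oscillating perturbation.

\begin{remark}{\rm
The lower bound of Benhaddou and Pensky (2013) is obtained by adding a bump to the marginal density, without a check that the corresponding prior stays nonnegative. On the classes \eqref{class} this check matters. For the double-exponential family and $r<1$, Theorem~\ref{th:known} gives the rate $n^{-2/3}$, which is faster than $n^{-2r/(2r+1)}$. Our proof therefore works with the priors directly.}
\end{remark}

\section{Adaptive choice of the resolution level using positivity of the prior}
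\label{sec:adapt}

If $\beta<d/2$, put $m_*=m_n$. If $\beta\ge d/2$, let $m_*$ be the smallest integer with $2^{m_*(2\beta+d)}\ge n\log^3n$; then $m_*<m_n$ for large $n$. Given a constant $\lambda$, form the cumulative sums
\[
W_l=\sum_{i=m_*+1}^l\big(\sqrt n\,\h S_i-\lambda\big),\qquad m_*\le l\le m_n,
\]
with $W_{m_*}=0$. The level $\h m$ is chosen as follows.
\begin{itemize}
\item[(I)] If $\max_lW_l>\log n$, then $\h m$ is the smallest maximizer of $W_l$.
\item[(II)] Otherwise, $\h m$ is the largest $m\in\{1,\dots,m_*\}$ with $|\h F_m-\h F_{m-1}|>\lambda\sigma_m\sqrt{\log n}$, and $\h m=0$ if there is no such $m$.
\end{itemize}
The following theorem is the main result of the paper.

\begin{theorem}\label{th:adapt}
Let Assumption A hold. There is a constant $\lambda_0$, depending only on $q$, $K$, $\eta$ and $p_+$, with the following property. For any fixed $\lambda\ge\lambda_0$ and all $r>0$, $L>0$ and $p_->0$,
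\[
\sup_{G\in\GG_r(L)}\EE_G\big|\h t_{\h m}-t_G\big|^2=O\big(\Lambda_n(r)\big),\qquad n\to\infty,
\]
where $\Lambda_n(r)$ is defined in \eqref{rate}.
\end{theorem}

The estimator does not use $r$, $L$, $p_-$ or an upper bound on $r$. If $q$ is bounded, one may take $p_+=\sup q$, and then it uses no information about the prior.

To see why rule (I) loses no logarithm, note that the increments of $W_l$ have nonincreasing means $\sqrt nS_l-\lambda$ and bounded variances. For $r<\beta$, the drift is negative beyond the optimal level. An overshoot by $j$ levels therefore has probability exponentially small in $j$, which offsets the growth of the variance. If the maximum occurs below the optimal level, then the subsequent $S_l$ are of order at most $n^{-1/2}$, and \eqref{major} shows that stopping early adds little bias.

Together with Theorem~\ref{th:lower}, this yields a criterion for adaptation without loss.

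\begin{corollary}\label{cor:iff}
Let $\max(0,\beta-d)<r<s$, and let $\GG_r(L_1)$ and $\GG_s(L_2)$ have a common inner prior. An estimator attaining the minimax order on both classes exists if and only if $r<\beta$ and $\beta\ge d/2$.
\end{corollary}

The cumulative sums alone give a rate without any smoothness assumption.

\begin{corollary}\label{cor:ae}
Let $\beta>d$, $p_+=\sup q$ and $\lambda\ge\lambda_0$. Let $\tilde m$ be the smallest maximizer of $\sum_{i=1}^l(\sqrt n\,\h S_i-\lambda)$ over $0\le l\le m_n$. Then, for every prior $G$ and almost every $y$ with $p_G(y)>0$,
\[
R_n(\h t_{\tilde m};G)=O\big(n^{-\frac{2\beta}{2\beta+d}}\big).
\]
\end{corollary}

\begin{remark}\label{rem:general}{\rm
Rule (II) is a standard Lepski rule, and it sharpens \eqref{BP} even without Assumption A. Under the hypotheses of Theorem 3 of Benhaddou and Pensky (2013), and in their notation, replace $(K_m,U_m)$ by $f_m=\sum_k\varphi_{m,k}(y)\,(\varphi_{m,k},\,u_{m,k}-y\varphi_{m,k})$. With $D=1+\max(\alpha,0)$, those hypotheses give $|F_m-F|\le C2^{-mr}$, $\EE|f_m(X)|^2\le C2^{mD}$ and $\|f_m\|_\infty\le C2^{mD}$. When $m_*=m_n$, inequality \eqref{devF} and Case~1 of the proof of Theorem~\ref{th:adapt} use only these three bounds, with $D$ in place of $d$. The risk is therefore $O((\log n/n)^{2r/(2r+D)})$. We do not claim that this rate is optimal outside Assumption A.}
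\end{remark}

\section{Examples of EB estimators and their exact adaptive rates}
\label{sec:ex}

\subsection{Location parameter family}

If $q(x|\theta)=q(x-\theta)$, then $T^{-1}$ is division by $a(\xi)$ in the Fourier domain, so $U_m$ and $v_m$ are explicit.

\begin{example}{\bf Double-exponential distribution.} {\rm
Let $d=1$ and $q(x)=e^{-|x|}/2$. Then $a(\xi)=(1+\xi^2)^{-1}$, $\beta=2$ and $v_m=2^{-5m/2}(\phi_m-\phi_m'')$. In place of $n^{-2r/(2r+1)}\log n$ we obtain
\[
\Lambda_n(r)=\begin{cases} n^{-2/3}, & r\le1,\\ n^{-2r/(2r+1)}, & 1<r<2,\\ (\log n/n)^{2r/(2r+1)}, & r\ge2.\end{cases}
\]
Here Theorem~\ref{th:lower}(i) holds at $r=\beta-d=1$ as well. Indeed, this value is excluded only to obtain \eqref{spike} below, which now holds because $q$ is bounded and Lipschitz. For the Laplace distribution on $\RR^d$, with $a(\xi)=(1+|\xi|^2)^{-1}$, adaptation over $r<2$ is free if and only if $d\le4$.}
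\end{example}

\begin{example}{\bf Gamma errors.} {\rm
If $X-\theta$ has a gamma distribution with shape $\beta$, then $a(\xi)=(1-i\xi)^{-\beta}$ up to scale, and Assumption A holds. Adaptation over $r<\beta$ is free for $\beta\ge1/2$, which includes $\chi^2_1$ errors. For every smaller shape it has a logarithmic cost at all $r$.}
\end{example}

\subsection{Weighted location family}

\begin{example}{\bf Biased sampling.} {\rm
Let $q_0(x-\theta)$ satisfy Assumption A with operator $T_0$. Let $w\ge c>0$ be bounded together with all its derivatives, and put $q(x|\theta)=w(x)q_0(x-\theta)/T_0w(\theta)$. Multiplication by $w$, by $T_0w$ and by their reciprocals are operators of order zero. Since $Tf=T_0(wf)/T_0w$, Assumption A holds with the same $\beta$.}
\end{example}

\subsection{Scale parameter family}

\begin{example}{\bf Uniform and beta distributions.} {\rm
Let $y>0$ and
\[
q(x|\theta)=\beta\theta^{-\beta}(\theta-x)^{\beta-1}\,\II(0<x<\theta),\qquad\theta>0 .
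\]
Then $\log X$ follows a location family with parameter $\log\theta$ and
\[
a(\xi)=\Gamma(1+\beta)\Gamma(1+i\xi)/\Gamma(1+\beta+i\xi).
\]
This function has no real zeros. By Stirling's formula, its modulus is of exact order $|\xi|^{-\beta}$ in sectors around the real half-axes, so Cauchy's estimates give Assumption A.

Let $p_G$ now denote the density of $\log X$, and define the classes, $K_m$ and $v_m$ on the logarithmic scale at the point $\log y$. The identity $(\theta-y)q(y|\theta)=\beta\,\PP(X>y|\theta)$ shows that the Bayes estimator of $\theta$ itself is $y+N_G/p_G(\log y)$, where now $N_G=\beta y\,\PP_G(X>y)$. We therefore take $\h N_m=\beta y\,n^{-1}\sum_i\II(X_i>y)$ for all $m$. This is an unbiased average of bounded variables, so Lemmas~\ref{lem:sys}--\ref{lem:ratio} and the upper bounds remain valid. The proof of Theorem~\ref{th:lower} uses the form of $N_G$ only in \eqref{N1} and in the second relation of \eqref{gap}. Both now follow from $|N_H-N_G|\le C\|p_H-p_G\|_1$, the latter by \eqref{chi}.

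Hence \eqref{rate} holds with $d=1$. For the uniform distribution, $\beta=1$, the optimal adaptive rate is $n^{-2r/(2r+1)}$ if $r<1$ and $(\log n/n)^{2r/(2r+1)}$ if $r\ge1$.}
\end{example}

\section{Discussion}
\label{sec:disc}

We have determined the price of adaptation in pointwise EB estimation for families of finite order. Positivity of the prior supplies an estimable bound on the increments of the bias. This bound has the right order when $r<\beta$, and it is monotone relative to the noise when $\beta\ge d/2$. If both conditions hold, adaptation is free. If either fails, no estimator avoids Lepski's logarithmic factor.

The results concern orders, not constants. The lower bound at the single value $r=\beta-d$ is not established for all families. Assumption A excludes errors with heavy tails or with a vanishing characteristic function. It also excludes the normal, Weibull and gamma scale families, whose marginal densities are analytic; for these we offer only Remark~\ref{rem:general}.

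\section{Proofs}
\label{sec:proofs}

The symbol bounds are invariant under translations, so we take $y=0$. We use the following facts from H\"ormander (1985, Section 18.1). An operator of order $\nu$ maps the Schwartz space into itself and is bounded from the Sobolev space $H^{s+\nu}$ to $H^s$ for every real $s$. Its transpose is of order $\nu$, and orders add under composition. Convergence in $H^s$ with $s>d/2$ is uniform. Hence \eqref{pdo}, the integral formula for $T$ and the identity $TT^{-1}f=f$ hold pointwise for all $f\in\bigcap_sH^s$, and in particular for $f=\phi_m$.

A function $f$ is a \emph{block of level $k\ge1$} if $f^\wedge$ is supported in $\{2^{k-1}\le|\xi|\le2^{k+1}\}$ and $|\partial^lf^\wedge|\le C_l2^{-k|l|}$ for all $l$, with constants independent of $k$. For $k=0$ the support is $\{|\xi|\le2\}$. The functions $\kappa_0=K$ and $\kappa_k=K_k-K_{k-1}$ are blocks, and so are the coordinates of $2^kx\,\kappa_k(x)$. The next two lemmas are standard Littlewood--Paley estimates, apart from the use of positivity in \eqref{Qphi}.

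\begin{lemma}\label{lem:block}
Let $B$ be of order $\nu$ and let $f$ be a block of level $k$. Then, for every $M$ and every $G\in\GG_r(L)$,
\begin{equation}\label{block}
|Bf(x)|\le C_M\,2^{k(\nu+d)}(1+2^k|x|)^{-M},\qquad
\Big|\int Bf(x)\,p_G(x)\,dx\Big|\le C\,2^{k(\nu-r)} .
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:block}.}
The $\xi$-derivatives of order $l$ of $b(x,\xi)f^\wedge(\xi)$ are $O(2^{k(\nu-|l|)})$ and are supported in a set of volume $O(2^{kd})$. Integration by parts in \eqref{pdo} gives the first bound.

For the second, note that the coefficients of the polynomial $P$ in \eqref{class} are bounded, since $|P(x)|\le p_++L\eta^r$ for $|x|\le\eta$. Let $g$ be the product of $P$ and a fixed smooth compactly supported function equal to one on this ball. Integration by parts in $x$ gives $|\int e^{ix\cdot\xi}b(x,\xi)g(x)dx|\le C_M(1+|\xi|)^{-M}$ for all $M$. Hence $\int gBf=O(2^{-kM})$ for all $M$. The remainder $p_G-g$ is at most $L|x|^r$ in absolute value on the ball and has bounded $L^1$ norm. By the first bound with large $M$, its contribution is at most $C2^{k(\nu-r)}$. \hfill$\Box$

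\begin{lemma}\label{lem:kernel}
The density $q$ has a version which is continuous for $x\ne\theta$, and everywhere if $\beta>d$. For every $M$, it satisfies
\begin{equation}\label{qbound}
q(x|\theta)\le C_M\sum_{k\ge0}2^{k(d-\beta)}(1+2^k|x-\theta|)^{-M}.
\end{equation}
The operator $Qg(x)=\int q(x|\theta)g(\theta)d\theta$ is of order $-\beta$, has an inverse of order $\beta$, and
\begin{equation}\label{Qphi}
Q\phi\ge c\,\phi .
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:kernel}.}
For each $\theta$, the series $\sum_kT[\kappa_k(\cdot-x)](\theta)$ has partial sums $K_m*q(\cdot|\theta)(x)$, which tend to $q(\cdot|\theta)$ in $L^1$. Its terms are continuous in $(x,\theta)$. By \eqref{block}, applied after a translation, they are bounded by the terms of \eqref{qbound}. This proves the assertions on $q$.

By Fubini's theorem, $Qg$ coincides almost everywhere with the transpose of $T$ applied to $g$. The right side of \eqref{qbound} is an integrable function of $x-\theta$ for $M>d$. Hence $Qg$ is continuous for bounded continuous $g$, and the two functions coincide everywhere for $g\in\bigcap_sH^s$. The inverse of $Q$ is the transpose of $T^{-1}$.

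Finally, $g_x=Q^{-1}[K(\cdot-x)]$ satisfies $|g_x(\theta)|\le C\phi(\theta-x)$ by \eqref{block}, uniformly in $x$. Since $q\ge0$ and $\phi(x)\phi(\theta-x)\le C\phi(\theta)$, we obtain $0<K(0)=Qg_x(x)\le CQ\phi(x)/\phi(x)$. \hfill$\Box$

\medskip
We record two identities. Let $T'$ be the vector of operators with symbol $i\nabla_\xi a$, which is of order $-\beta-1$. Integration by parts in \eqref{pdo} gives $\theta\,Tf=T'f+T(xf)$. Hence, by \eqref{Um},
\begin{equation}\label{Uform}
U_m=AK_m+xK_m=\sum_{k=0}^m(A\kappa_k+x\kappa_k),\qquad A=T^{-1}T'\ \text{ of order }-1 .
\end{equation}
Next, $\phi_m=\sum_{k\ge0}\kappa_k*\phi_m$ in every $H^s$. The term $K*\phi_m$ is bounded in every $H^s$, uniformly in $m$. For $k\ge1$, the derivatives of order $l$ of $e^{-2^{-m}|\xi|}$ on the support of $\kappa_k^\wedge$ are at most $C_l2^{-k|l|}\exp(-2^{k-m}/4)$ in absolute value. Therefore
\begin{equation}\label{vform}
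T^{-1}\phi_m=w_m+\sum_{k\ge1}\exp(-2^{k-m}/4)\,T^{-1}f_{m,k},\qquad\|w_m\|_\infty\le C,
\end{equation}
where the $f_{m,k}$ are blocks of level $k$, uniformly in $m$.

\medskip
{\bf Proof of Lemma \ref{lem:sys}.}
By \eqref{block}, $(1+|\theta|)\,|T\kappa_m(\theta)|\le C2^{-m\beta}\phi_m(\theta)$. Since $G\ge0$,
\begin{equation}\label{dom}
|F_m-F_{m-1}|\le\int(1+|\theta|)\,|T\kappa_m(\theta)|\,dG(\theta)\le C2^{md/2}S_m ,
\end{equation}
which is \eqref{major}. Now let $G\in\GG_r(L)$. By \eqref{vform} and \eqref{block},
\[
2^{m(\beta+d/2)}S_m=\int p_G\,T^{-1}\phi_m\le C+C\sum_{k\ge1}\exp(-2^{k-m}/4)\,2^{k(\beta-r)} .
\]
The right side is at most $C2^{m(\beta-r)}$ if $r<\beta$, and at most $C(m+1)$ if $r\ge\beta$. Also, $S_m\le C2^{-m(\beta-d/2)}$ by \eqref{Sm}. These estimates give the bounds on $S_m$ in \eqref{bias}.

In particular, the integrals in \eqref{dom} are summable over $m$. As $\theta\,TK_m(\theta)\to\theta\,q(0|\theta)$ for every $\theta$, dominated convergence gives $N_m\to N_G$. Also $p_m\to p_G(0)$, because $p_G$ is integrable and continuous at zero. By \eqref{Uform} and \eqref{block}, $|F_k-F_{k-1}|\le C2^{-kr}$. By \eqref{dom}, the same difference is at most $C2^{-k(\beta-d)}$. Summing over $k>m$ yields $|F_m-F|\le C2^{-m\br}$. Since $K$ and $U_0$ are bounded, $|F|\le C$. \hfill$\Box$

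\medskip
{\bf Proof of Lemma \ref{lem:rand}.}
For any function $f$,
\begin{equation}\label{var}
\EE_G|f(X)|^2\le p_+\|f\|_2^2+\sup_{|x|>\eta}|f(x)|^2 .
\end{equation}
By \eqref{Uform} and \eqref{block}, $f_m=(K_m,U_m)$ satisfies $|f_m(x)|\le C\sum_{k\le m}2^{kd}(1+2^k|x|)^{-d-1}$. Hence $\|f_m\|_\infty\le C2^{md}$ and $\EE_G|f_m(X)|^2\le C2^{md}$. Since $2^{md/2}n^{-1/2}\le1/\log n$, Bernstein's inequality applied to each coordinate gives \eqref{devF}.

Let $V=\sum_{i=k+1}^lv_i$. By \eqref{vform} and \eqref{block}, $\|v_i\|_\infty\le C2^{id/2}$, and $|v_i(x)|\le C2^{-i(\beta+d/2)}$ for $|x|>\eta$. Thus $\|V\|_\infty\le C\sqrt n/\log n$, and $|V(x)|\le C$ for $|x|>\eta$. As $T^{-1}$ is bounded from $H^\beta$ to $L^2$,
\begin{align*}
\|V\|_2^2&\le C\sum_{k<i\le j\le l}2^{-(i+j)(\beta+d/2)}\int(1+|\xi|)^{2\beta}e^{-2^{-i}|\xi|}\,d\xi\\
&\le C\sum_{k<i\le j\le l}2^{-(j-i)(\beta+d/2)}\le C(l-k).
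\end{align*}
By \eqref{var}, $\EE_GV^2(X)\le C(l-k)$, and Bernstein's inequality gives \eqref{devS}. The moment bounds follow by integration. \hfill$\Box$

\medskip
{\bf Proof of Lemma \ref{lem:ratio}.}
Put $e=|\h F_m-F|$ and take $n$ so large that $1/\log n\le p_-/2$. If $e\le p_-/2$, the denominator in \eqref{est} equals $\h p_m\ge p_-/2$, and $|\h t_m-t_G|\le Ce$ because $|F|\le C$. If $e>p_-/2$, then $|\h t_m-t_G|\le C(1+e)\log n\le Ce^2\log n$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{th:known}.}
Lemmas~\ref{lem:sys} and~\ref{lem:rand} give $\EE_G|\h F_m-F|^4\le Cn^{-4\br/(2\br+d)}$. It remains to apply Lemma~\ref{lem:ratio}. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{th:lower}.}
\emph{Step 1: the priors.} Let $m\ge1$ and $\tau=\gamma\,2^{-m(\br-\beta+d)}$, where $\gamma\in(0,1/2)$ is a small constant. Note that $\tau\le\gamma$. By \eqref{block}, there is $c_0>0$ such that the real function $\psi_m=c_02^{-m\beta}Q^{-1}\kappa_m$ satisfies $|\psi_m|\le\phi_m$. Moreover, $\int\psi_m=\int Q\psi_m=0$. Identifying functions with measures, define
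\[
G_1=(1-\tau)G_0+\tau\phi_m,\qquad G_2=G_1+\tau\psi_m,\qquad G_3=G_0+\tau\psi_m .
\]
Both $G_1$ and $G_2$ are probability measures. If $r\ge\beta$, then $\tau|\psi_m|\le\gamma2^{-md}\phi_m\le\gamma\phi$, so $G_3$ is also a probability measure for small $\gamma$.

\emph{Step 2: membership in the class.} Let $[f]$ be the sum of $\|f\|_\infty$ and the infimum of all $L$ for which $f$ satisfies the second inequality in \eqref{class}. The function $\tau Q\psi_m=c_0\gamma2^{-m(\br+d)}\kappa_m$ equals $\gamma2^{-m\br}$ times a fixed Schwartz function of $2^mx$. Hence $[\tau Q\psi_m]\le C\gamma$.

Let $b$ be the symbol of $Q$, and put $j=\lceil r\rceil$ and $u=(1+|\xi|)|x|$. The $x$-derivatives of order $l$ of $e^{ix\cdot\xi}b(x,\xi)$ are bounded by $C_l(1+|\xi|)^{|l|-\beta}$. So this function differs from its Taylor polynomial of degree $j-1$ at zero by at most
\[
C(1+|\xi|)^{-\beta}\min(u^{j-1},u^j)\le C(1+|\xi|)^{r-\beta}|x|^r .
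\]
Consequently, for $r\ne\beta-d$,
\begin{equation}\label{spike}
[\tau Q\phi_m]\le C\tau\int(1+|\xi|)^{r-\beta}e^{-2^{-m}|\xi|}\,d\xi\le C\tau\,2^{m(\br-\beta+d)}=C\gamma .
\end{equation}
By \eqref{qbound}, for every $\delta>0$,
\begin{equation}\label{theta}
|\theta|\,q(0|\theta)\le\delta\,q(0|\theta)+C_\delta .
\end{equation}
Taking $\delta=1$ and using \eqref{spike}, we find
\begin{equation}\label{N1}
|N_{G_1}-N_{G_0}|\le C\gamma .
\end{equation}
Since $G_0$ is inner, we can fix $\gamma$ so that, for all $m$, the priors of Step 1 belong to $\GG_r(L)$ and $|N_{G_1}|\ge|N_{G_0}|/2$.

\emph{Step 3: distances.} For part (i), let $(G,H)=(G_1,G_2)$. For part (ii), let $(G,H)=(G_0,G_3)$ if $r\ge\beta$, and $(G,H)=(G_0,G_1)$ if $r<\beta<d/2$. Note that $\br=r>\beta-d$ in part (ii). We claim that, as $m\to\infty$,
\begin{gather}
\chi^2:=\int\frac{(p_H-p_G)^2}{p_G}\le C\,2^{-m(2\br+d)},\label{chi}\\
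p_H(0)-p_G(0)\ge c\,2^{-m\br},\qquad|N_H-N_G|=o\big(p_H(0)-p_G(0)\big).\label{gap}
\end{gather}
In all three cases $p_G\ge c\phi$, by \eqref{Qphi}.

For the first two pairs, $p_H-p_G=c_0\gamma2^{-m(\br+d)}\kappa_m$. Since $\int\kappa_m^2/\phi\le C2^{md}$ and $\kappa_m(0)=(1-2^{-d})2^{md}K(0)$, we obtain \eqref{chi} and the first relation in \eqref{gap}. By Lemma~\ref{lem:sys}, $N_H-N_G=\lim_l\int U_l(p_H-p_G)$. If $A^t$ denotes the transpose of $A$, then \eqref{Uform} and \eqref{block} give
\[
\lim_{l\to\infty}\int U_l\kappa_m=\lim_{l\to\infty}\int K_l\,(A^t\kappa_m+x\kappa_m)=A^t\kappa_m(0)=O(2^{m(d-1)}).
\]
This proves the second relation in \eqref{gap}.

For the third pair, $p_H-p_G=\tau(Q\phi_m-p_G)$, so that $\chi^2\le C\tau^2\int(Q\phi_m)^2/\phi$. Write $\phi^{(h)}=h^{-d}\phi(\cdot/h)$. Then $\phi^{(h)}*\phi^{(h')}=\phi^{(h+h')}$, and \eqref{qbound} with $M=d+1$ gives
\[
0\le Q\phi_m\le C\sum_{k\ge0}2^{-k\beta}\phi^{(2^{-k}+2^{-m})}.
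\]
For $h\le2$ we have $\phi^{(h)}\le Ch^{-d}\phi$, and hence $\int(\phi^{(h)})^2/\phi\le Ch^{-d}$. By Minkowski's inequality and $\beta<d/2$,
\[
\Big(\int\frac{(Q\phi_m)^2}{\phi}\Big)^{1/2}\le C\sum_{k\ge0}2^{-k\beta}\,2^{\min(k,m)d/2}\le C\,2^{m(d/2-\beta)},
\]
which proves \eqref{chi}. Further, $Q\phi_m(0)\ge Q\psi_m(0)=c2^{m(d-\beta)}\to\infty$. For large $m$ it follows that $p_H(0)-p_G(0)\ge\tau Q\phi_m(0)/2\ge c2^{-mr}$. By \eqref{theta}, $|N_H-N_G|\le\tau(\delta Q\phi_m(0)+C_\delta+|N_{G_0}|)$ for every $\delta>0$. This completes the proof of \eqref{gap}.

Now
\[
t_H-t_G=\frac{N_H-N_G}{p_H(0)}-\frac{N_G\,(p_H(0)-p_G(0))}{p_H(0)\,p_G(0)}
\]
and $|N_G|\ge c$. Hence \eqref{gap} yields $|t_H-t_G|\ge c2^{-m\br}$ for large $m$.

\emph{Step 4: conclusion.} We use the argument of Brown and Low (1996). Under $G$, the likelihood ratio of the sample has second moment $(1+\chi^2)^n\le e^{n\chi^2}$. By the Cauchy--Schwarz inequality,
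\begin{equation}\label{BL}
c2^{-m\br}\le\EE_H|\h t-t_H|+\EE_H|\h t-t_G|\le R_n(\h t;H)^{1/2}+e^{n\chi^2/2}R_n(\h t;G)^{1/2}.
\end{equation}
For (i), take $2^{m(2\br+d)}\asymp n$, so that $n\chi^2\le C$. For (ii), take the smallest $m$ for which the right side of \eqref{chi} is at most $\epsilon n^{-1}\log n$. The left side of \eqref{BL} is then of order $(\log n/n)^{r/(2r+d)}$, while its last term is at most $n^{-r/(2r+d)}$. Both assertions follow. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{th:adapt}.}
By Lemma~\ref{lem:ratio}, it suffices to show that, uniformly over $\GG_r(L)$,
\begin{equation}\label{goal}
\EE_G|\h F_{\h m}-F|^4\le C\Lambda_n^2(r).
\end{equation}
We take $\lambda_0\ge4$ large in terms of $d$ and the constants of Lemma~\ref{lem:rand} only. Other constants may depend on $\lambda$. Whenever rule (II) is used, summation of a geometric series gives
\begin{equation}\label{lep}
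|\h F_l-\h F_k|\le C\sigma_l\sqrt{\log n},\qquad\h m\le k\le l\le m_* .
\end{equation}

\emph{Case 1: $r\ge\beta$ or $\beta<d/2$.} Here $\br=r$. By \eqref{bias}, there is a level $m_0$ with $2^{m_0}\asymp(n/\log n)^{1/(2r+d)}$ such that $|F_m-F|\le\sigma_{m_0}\sqrt{\log n}$ for all $m\ge m_0$. For large $n$, $m_0\le m_*$. Consider the event
\[
\Omega=\Big\{\max_lW_l\le\log n\Big\}\cap\Big\{|\h F_m-F_m|\le\tfrac14\lambda\sigma_m\sqrt{\log n}\ \text{ for all }m\le m_*\Big\}.
\]
If $\beta<d/2$, the first condition always holds. If $\beta\ge d/2$, then $r\ge\beta$, and \eqref{bias} and the choice of $m_*$ give $nS_{m_*}^2\le C/\log n$. By monotonicity, $\sqrt nS_i\le1$ for all $i\ge m_*$. Thus $W_l>\log n$ implies
\[
\zeta_{m_*,l}>z:=(\lambda-1)(l-m_*)+\log n .
\]
Both $z^2/(l-m_*)$ and $z\log n$ are at least $(\lambda-1)\log n$. There are $O(\log n)$ levels, so Lemma~\ref{lem:rand} gives $\PP_G(\Omega^c)\le Cn^{-6}$ if $\lambda_0$ is large.

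On $\Omega$, rule (II) is used, and for $m_0<m\le m_*$,
\[
|\h F_m-\h F_{m-1}|\le(\lambda/2+2)\,\sigma_m\sqrt{\log n}\le\lambda\sigma_m\sqrt{\log n}.
\]
Hence $\h m\le m_0$, and \eqref{lep} gives $|\h F_{\h m}-F|\le C\sigma_{m_0}\sqrt{\log n}$. On $\Omega^c$ we have $|\h F_{\h m}-F|\le C2^{m_nd}\le Cn$. Since $\sigma_{m_0}^2\log n\asymp\Lambda_n(r)$, this proves \eqref{goal}.

\emph{Case 2: $r<\beta$ and $\beta\ge d/2$.} By \eqref{bias}, there is a level $m_0$ with $2^{m_0}\asymp n^{1/(2\br+d)}$ such that
\begin{equation}\label{m0}
\sqrt nS_m\le1,\qquad|F_m-F|\le\sigma_{m_0}\qquad\text{for all } m\ge m_0 .
\end{equation}
Here $\sigma_{m_0}^2\asymp\Lambda_n(r)$. As $0<\br<\beta$, for large $n$ we have
\begin{equation}\label{room}
m_*+c\log n\le m_0\le m_n .
\end{equation}

Suppose first that $\h m=m_0+j$ with $j\ge1$. Then rule (I) was used and $W_{m_0+j}\ge W_{m_0}$. By \eqref{m0}, this implies $\zeta_{m_0,m_0+j}\ge(\lambda-1)j$. By \eqref{devS}, the probability of this event is at most $Ce^{-c(\lambda-1)j}$, with $c$ from Lemma~\ref{lem:rand}. Also $\EE_G|\h F_{m_0+j}-F|^8\le C\sigma_{m_0+j}^8$. For large $\lambda_0$, the Cauchy--Schwarz inequality gives
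\begin{equation}\label{over}
\EE_G\big[|\h F_{\h m}-F|^4\,\II(\h m>m_0)\big]\le C\sigma_{m_0}^4\sum_{j\ge1}4^{dj}e^{-c(\lambda-1)j/2}\le C\sigma_{m_0}^4 .
\end{equation}

Suppose next that $\h m\le m_0$, and put $\h k=\max(\h m,m_*)$. Under rule (I), $\h k=\h m$ and $W_l-W_{\h k}\le0$ for all $l$. Under rule (II), $\h k=m_*$ and $W_l-W_{\h k}\le\log n$ for all $l$. In both cases, \eqref{lep} and \eqref{room} give
\[
|\h F_{\h m}-\h F_{\h k}|\le C\sigma_{m_*}\sqrt{\log n}\le C\sigma_{m_0}.
\]
For $l>m_*$, define $Z_l=\max_{m_*\le k<l}|\zeta_{k,l}|/(l-k)$. By Lemma~\ref{lem:rand},
\[
\EE_GZ_l^4\le C\sum_{j\ge1}j^{-2}\le C .
\]
Since $S_i$ is nonincreasing, for $\h k<l\le m_0$ we obtain
\[
\sqrt nS_l\le\frac1{l-\h k}\sum_{i=\h k+1}^l\sqrt nS_i
=\lambda+\frac{W_l-W_{\h k}-\zeta_{\h k,l}}{l-\h k}\le\lambda+Z_l+\frac{\log n}{l-m_*}.
\]
By \eqref{major}, $|F_l-F_{l-1}|\le C\sigma_l\sqrt nS_l$. Therefore, on the event $\h m\le m_0$,
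\begin{equation}\label{under}
|\h F_{\h m}-F|\le C\sigma_{m_0}+\sum_{l=m_*}^{m_0}|\h F_l-F_l|+C\sum_{l=m_*+1}^{m_0}\sigma_l\Big(\lambda+Z_l+\frac{\log n}{l-m_*}\Big).
\end{equation}
By \eqref{room}, $\log n/(l-m_*)\le C(m_0-m_*)/(l-m_*)\le C(1+m_0-l)$. Minkowski's inequality now bounds the $L^4$ norm of the right side of \eqref{under} by $C\sum_{l\le m_0}(1+m_0-l)\sigma_l\le C\sigma_{m_0}$. Together with \eqref{over}, this proves \eqref{goal}. \hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{cor:iff}.}
By Theorems~\ref{th:known} and~\ref{th:lower}(i), the minimax orders are $n^{-2r/(2r+d)}$ and $n^{-2s/(2s+d)}$. Necessity then follows from Theorem~\ref{th:lower}(ii). For $s<\beta$, sufficiency follows from Theorem~\ref{th:adapt}.

For $s\ge\beta$, use the level $\max(\h m,m_s)$, where $2^{m_s}\asymp n^{1/(2s+d)}$; note that $m_s\le m_*$ for large $n$. On $\GG_s(L_2)$, this level equals $m_s$ on the event $\Omega$ of Case~1, and $\Omega^c$ is negligible as before. So the bound of Theorem~\ref{th:known} applies. On $\GG_r(L_1)$, Case~2 is unchanged, because \eqref{lep} covers every level between $\h m$ and $m_*$. \hfill$\Box$

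\medskip
{\bf Proof of Corollary \ref{cor:ae}.}
For $\beta>d$, Lemma~\ref{lem:kernel} shows that $q$ and $p_G$ are bounded and continuous. By Fatou's theorem, the Poisson integral of a finite measure has a finite boundary limit almost everywhere. Hence $\sup_m\int\phi_m\,dG<\infty$ for almost every $y$. At such a point $S_m=O(2^{-m(\beta+d/2)})$, and \eqref{dom} gives $|F_m-F|=O(2^{-m\beta})$, as in the proof of Lemma~\ref{lem:sys}. Thus \eqref{m0} holds with $2^{m_0}\asymp n^{1/(2\beta+d)}$.

The level $\tilde m$ always maximizes $W_l$ defined with $m_*=0$. So \eqref{over} holds for $\tilde m$, and \eqref{under} holds without the term $\log n/(l-m_*)$, which came from rule (II). It follows that $\EE_G|\h F_{\tilde m}-F|^4=O(\sigma_{m_0}^4)$. The proof of Lemma~\ref{lem:ratio} applies with $p_-=p_G(y)$ and gives the result. \hfill$\Box$

\end{document}
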